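# The value of identity information in sampling from a finite population

Claude

*Autonomous unpublished manuscript*

## Abstract

A population of $N$ individuals is divided into $K$ communities. A learner samples individuals with replacement and must answer a question about the community sizes with error probability at most $\delta$. We ask how much it can help to recognize individuals who were sampled earlier. Among all questions with a unique correct answer that $t$ identity-based samples can settle, we determine the largest number of identityless samples that may be needed. The result is tight up to universal constants, simultaneously in $N$, $K$, $t$ and $\delta$.

The saving from identity is never more than quadratic. For $t\le N$ and constant $\delta$, the largest saving is a factor of order $\min\{K,N\}^{1/4}$. With many communities, $N$ identity-based samples are worth up to $\Theta(N\log^2N)$ identityless ones. Once $\log(1/\delta)\ge K$, community mode estimation is an extremal question. The upper bound is a black-box conversion of algorithms that uses signed measures. We show that no conversion based on simulating identity-based samples can match it.

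## 1. Introduction

Election polls, wildlife surveys and database statistics all draw conclusions about a finite population from randomly sampled individuals. Sometimes the learner sees only the community of each sampled individual (*identityless sampling*). Sometimes it can also tell whether that individual has appeared before (*identity-based sampling*). Identity costs storage, effort and privacy, so one would like to know what it is worth.

This has been studied for the task of finding the largest community. Jain et al. [2] showed that identity improves the fixed budget error exponent. Pai, Karamchandani and Nair [1] treated the fixed confidence setting. For two communities whose proportions differ by $\epsilon$, they showed that order $\epsilon^{-1}\log(1/\delta)$ identity-based samples are necessary and sufficient as $\delta\downarrow0$. Identityless sampling needs order $\epsilon^{-2}\log(1/\delta)$ [3, 4]. They also observed numerically that the advantage fades when $N$ grows with $\delta$ fixed.

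In this work we ask the same question for all tasks at once. If some question about the population can be answered from $t$ identity-based samples, how many identityless samples suffice? We call the worst case over questions the *exchange rate*, and we determine it.

The distinct individuals in an identity-based sample form a sample without replacement, so we are also comparing sampling with and without replacement. The general comparisons known to us show that the two sampling laws are close. This holds for $t\ll\sqrt N$, and more generally for $t\ll N/\sqrt{\min\{K,N\}}$ [5, 6, 7]. The corresponding relation between sample-based property testing and distribution testing is discussed in [8]. Beyond this range the laws can be far apart, and existing results concern particular tasks, such as counting distinct elements [9, 10] or estimating a mean [11, 12].

Our contributions are as follows.

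(i) We determine the exchange rate up to universal constants, for every $N$, $K$, $\delta\le1/4$ and $t\ge2\log(1/\delta)$ (Theorem 3.6). Table 1 shows one case.

(ii) We show that the quadratic gain found in [1] is the largest possible for any task (Corollary 4.1). At high confidence no task gains more than mode estimation, up to constants. With many communities and moderate confidence, other tasks gain polynomial factors even when $t\ll N$.

(iii) We give an explicit conversion from identity-based to identityless algorithms. It estimates what the given algorithm would answer without producing an input for it. Producing such an input can be polynomially more expensive (Lemma 4.2).

| Identity-based samples | Exchange rate, up to constants |
|---|---|
| $3\le t\le N^{1/2}$ | $t$ |
| $N^{1/2}\le t\le N^{3/4}$ | $t^2/\sqrt N$ |
| $N^{3/4}\le t\le N$ | $N\log(2t/N^{3/4})+N\log^2(2t/N^{3/4})/\log(2N/t)$ |
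| $N\le t\le N\log N$ | $Ne^{t/N}\log^2(2Ne^{-t/N})$ |
| $t\ge N\log N$ | $N^2$ |

*Table 1: The exchange rate for $K=N$ and $\delta=1/4$.*

Several of our tools have precedents. Wu and Yang [10] used interpolation at the integers for the distinct elements problem, and Hammersley [13] studied the gain from knowing that a parameter is an integer. Signed mixtures appear in finite de Finetti theory [14] and in quasiprobability estimation [15]. Our second moment condition is a form of Pietsch domination [16], and our enlargement of decision regions is in the spirit of the blowing-up lemma [17]. One lower bound uses paired perturbations and the $\chi^2$ method, as in [18].

## 2. Problem formulation

There are $N\ge3$ individuals and $K\ge2$ communities. An *instance* is a vector $\mathbf d\in\mathbb N^K$ of community sizes summing to $N$, where $\mathbb N=\{0,1,\dots\}$. Each sample is a uniformly random individual, drawn with replacement. We use the two observation models of [1, 2].

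1. *Identityless sampling.* The learner observes the community of each sample.
2. *Identity-based sampling.* The learner also observes whether the sampled individual is new.

A *task* consists of a set $\mathcal D$ of instances and a correct answer $a^*(\mathbf d)$ for each $\mathbf d\in\mathcal D$. This covers mode estimation, ranking, and every test between composite hypotheses. Algorithms may depend on the task, and hence on $N$. Some such knowledge is necessary for a finite exchange rate, since identityless samples cannot separate $\mathbf d$ from $2\mathbf d$.

Let $T_{\rm NI}(\delta)$ and $T_{\rm IB}(\delta)$ be the least numbers of samples, in the two models, with which a randomized algorithm errs with probability at most $\delta$ on every $\mathbf d\in\mathcal D$. The *exchange rate* is
$$G^*(N,K,t,\delta):=\max\{T_{\rm NI}(\delta):\ \text{tasks with }T_{\rm IB}(\delta)\le t\}.$$
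Write $L=\log(1/\delta)$. We study $G^*$ for $\delta\le1/4$ and integers $t\ge2L$. Logarithms are natural, and $\lesssim,\gtrsim,\asymp$ hide universal constants.

We also use Poisson sample sizes. A *batch of rate $\lambda$* consists of ${\rm Poi}(\lambda N)$ identityless samples. Its community counts are independent ${\rm Poi}(\lambda d_j)$ variables. A *$q$-sample* is a vector of independent ${\rm Bin}(d_j,q)$ variables, and its *odds* are $q/(1-q)$.

Among ${\rm Poi}(\lambda N)$ identity-based samples, the numbers of distinct individuals seen in the communities form a $q$-sample with $q=1-e^{-\lambda}$. This vector is sufficient. Indeed, given it, the individuals seen have independent zero-truncated Poisson multiplicities, and the samples arrive in uniformly random order.

## 3. The exchange rate between the sampling models

For $q\in(0,1)$, write
$$u=\frac q{1-q},\qquad K_*=\min\{K,N(1-q)\},\qquad \omega=q^2\sqrt{K_*/L},\qquad \Lambda=\log(1+\omega),$$
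$$\Phi(q,L)=u+\Lambda+\frac{\Lambda^2}{\log(1/q)}.$$
Given $t$, put $q=1-e^{-t/N}$ and $R=Ne^{-t/N}$. Thus $R$ is roughly the expected number of unseen individuals. Define
$$G:=\begin{cases}N\,\Phi(q,L)&\text{if }R\ge L,\\[1mm] N^2L/\Delta^2,\quad\text{where }\Delta=\max\left\{1,\dfrac L{\log(eL/R)}\right\},&\text{if }R<L.\end{cases}\tag{1}$$
We will show that $G^*\asymp G$. We first state two lower bounds, proved in Appendix A.

**Lemma 3.1.** *There is a task of finding the larger of two communities with $T_{\rm IB}(\delta)\le t$, for which $T_{\rm NI}(\delta)\gtrsim Nu$ if $R\ge L$, and $T_{\rm NI}(\delta)\gtrsim N^2L/\Delta^2$ if $R<L$.*

**Lemma 3.2.** *If $R\ge L$, then $G^*\gtrsim N\big(\Lambda+\Lambda^2/\log(1/q)\big)$.*

The task behind Lemma 3.2 is to decide whether some of many communities of nominal size $m$ have $m+1$ members. Seeing $m+1$ distinct members is conclusive, and identityless samples offer no such certificate. The rest of this section shows that no task gains more than these two.

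### 3.1. The signed emulation algorithm

In Sections 3.1 and 3.2, $q\in(0,1)$ is arbitrary and $v=1+u=1/(1-q)$. We are given a rule that solves a task with error $\delta\le1/3$ from a sample with odds $u/2$. Extend it arbitrarily to all inputs in $\mathbb N^K$.

**The robust rule.** For integers $0\le s\le m$, let
$$\psi_v(m,s)=\sum_{k=0}^{m-s}\binom{m-s}k^2\binom mk^{-1}v^k.$$
For $\mathbf s\le\mathbf s'$ coordinatewise, let $\Psi(\mathbf s',\mathbf s)=\prod_j\psi_v(s'_j,s_j)$.

To *thin* a vector of counts, retain each counted individual independently with probability $v/(1+v)$. This turns a $q$-sample into a sample with odds $u/2$. Let $g_a(\mathbf s)$ be the probability that the given rule does not answer $a$ on the thinning of $\mathbf s$. Call $\mathbf s'$ *$a$-certified* if some $\mathbf s\le\mathbf s'$ satisfies
$$g_a(\mathbf s)\le\delta^{1/2}\qquad\text{and}\qquad\Psi(\mathbf s',\mathbf s)<\tfrac14\delta^{-1/2}.$$
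Let $h(\mathbf s')$ be a certified answer if one exists, and arbitrary otherwise.

**The emulators.** An *emulator* reads the counts of one community, of unknown size $d$, in several independent batches. It returns a finite signed measure $A$ on $\mathbb N$ with total mass one. Its *rate* is the sum of the batch rates.

The measure $A$ stands in for $\mu_d:={\rm Bin}(d,q)$, whose generating function is $b(z)^d$ with $b(z)=1-q+qz$. Let $\sigma_{m,k}$ be the signed measure with generating function $q^k(z-1)^kb(z)^{m-k}$. For a count $Y$ from a batch of rate $\lambda$, define $c_{m,k}(Y)$ by
$$(1-y)^m\big(1-\lambda^{-1}\log(1-y)\big)^Y=\sum_{k\ge0}c_{m,k}(Y)\,y^k,\qquad|y|<1.\tag{2}$$
A *pilot of rate $\lambda$* is the integer $\hat d$ nearest to $Y_0/\lambda$, where $Y_0$ is the count in a separate batch of rate $\lambda$.

Set $C_0=2\cdot10^4$ and $C_1=10^4$. The universal constant $C_2\ge10^6$ is fixed in Appendix B. We use three emulators.

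- **Basic$(\lambda)$**, for $C_0q\le\lambda\le1$. Read a count $Y$ of rate $\lambda$. Return the measure with generating function $(1+\lambda^{-1}\log b(z))^Y$.

- **Rounded$(r,D)$**, for $q\le1/C_0$ and integers $r,D\ge1$. Obtain $A_0$ from Basic$(1)$, a pilot $\hat d$ of rate $32rD$, and counts $Y_1,\dots,Y_r$ of rate $40D$ each. If $\hat d>D$, return $A_0$. Otherwise return $\mu_{\hat d}+\chi\,(A_0-\mu_{\hat d})$, where $\chi$ is the real number
$$\chi=\prod_{l=1}^r\left(1-\frac1{2\pi}\int_{-\pi}^{\pi}e^{-i\hat d\theta}\Big(1+\frac{i\theta}{40D}\Big)^{Y_l}d\theta\right).$$

- **Local$(J)$**, for $J\ge1$. Obtain a pilot $\hat d$ and a count $Y$, each of rate $\lambda=C_2vJ^2$. Put $W=\big\lfloor(\hat d/(C_1vJ))^{1/2}\big\rfloor$ and $m=\hat d+W$. Return $\sum_{k=0}^{2W}c_{m,k}(Y)\,\sigma_{m,k}$.

> **Algorithm 1: Signed emulation (SE)**
>
> 1. Choose the emulator.
>    - If $q\le1/C_0$ and $\omega\le1/(4C_0)$, use Basic$(C_0\max\{q,4\omega\})$.
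>    - If $q\le1/C_0$ and $\omega>1/(4C_0)$, use Rounded$(r,D)$ with $r=\lceil\log(96C_0^2\omega^2)\rceil$ and $D=\lceil r/\log(1/q)\rceil$.
>    - If $q>1/C_0$, use Local$(J)$ with $J=\max\{1,\log(152K_*/L)\}$.
> 2. Draw the batches and run the emulator on each community, obtaining $A_1,\dots,A_K$.
> 3. For each answer $a$, compute $\hat\pi_a=(A_1\otimes\dots\otimes A_K)\{\mathbf s:h(\mathbf s)=a\}$.
> 4. Output an answer that maximizes $\hat\pi_a$.

### 3.2. Interpretation of the algorithm

We write $\nu(f)=\sum_s\nu(s)f(s)$. The analysis bounds the second moments of an emulator by a positive measure close to $\mu_d$, and shows that $h$ remains accurate under products of such measures. Closeness is measured as follows.

The *cost* $\|\nu\|_d$ of a positive measure $\nu$ on $\mathbb N$ is the infimum of all $c$ for which some positive measure $\gamma$ on $\{(s,s'):s\le s'\}$ has these properties:

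- its second marginal is at least $\nu$;
- its first marginal has a density with respect to $\mu_d$ whose $L^2(\mu_d)$ norm is at most $c$;
- $\int\psi_v(s',s)^{1/2}\,d\gamma\le c$.

The cost is positively homogeneous and countably subadditive, and $\|\mu_d\|_d\le1$. It can be finite even when $\nu$ charges the impossible values $s>d$.

**Lemma 3.3.** *For every $\mathbf d\in\mathcal D$ and all positive measures $\nu_1,\dots,\nu_K$ of finite cost,*
$$(\nu_1\otimes\dots\otimes\nu_K)\{h\ne a^*(\mathbf d)\}\le3\delta^{1/4}\prod_j\|\nu_j\|_{d_j}.$$

An emulator has *defect* $\eta(d)$ at size $d$ if there is a positive measure $\nu_d$ with $\|\nu_d\|_d\le1+\eta(d)$ such that
$$\mathbb E\big[A(f)^2\big]\le\nu_d(f^2)\quad\text{for all bounded }f:\mathbb N\to\mathbb R.\tag{3}$$

**Lemma 3.4.** *All three emulators have defect zero at $d=0$. For $d\ge1$:*

*(a) Basic$(\lambda)$ has defect $(C_0q^2/\lambda)^2q^{d-1}$;*

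*(b) Rounded$(r,D)$ has defect $6C_0^2q^4\max\{e^{-r},q^D\}$;*

*(c) Local$(J)$ has defect $19e^{-J}\min\{1,d/v\}$.*

Both lemmas are proved in Appendix B. For the idea behind (a), expand the basic emulator as $\sum_kc_{d,k}(Y)\sigma_{d,k}$. The terms with $k\le d$ fluctuate less than a real $q$-sample does, so they create no defect. The terms with $k>d$ correspond to seeing more members than the community has, which is the event exploited in Lemma 3.2. The other two emulators suppress these terms by using the fact that $d$ is an integer.

### 3.3. Correctness and optimality

**Theorem 3.5.** *SE errs with probability at most $24\delta^{1/8}$ on every $\mathbf d\in\mathcal D$. Its number of samples is Poisson with mean $\lesssim N\Phi(q,L)$.*

*Proof.* We first check that, in each case, $\sum_j\eta(d_j)\le L/8$ and the rate is $\lesssim\Phi(q,L)$. When $q\le1/C_0$, at most $2K_*$ communities are nonempty.

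- For Basic, the total defect is at most $2K_*(q^2/(4\omega))^2=L/8$. The rate is $\lesssim q+\omega\lesssim u+\Lambda$.
- For Rounded, the total defect is at most $12C_0^2\omega^2Le^{-r}\le L/8$. The rate is at most $73rD$. Since $r\lesssim\Lambda$, this is $\lesssim\Lambda+\Lambda^2/\log(1/q)$.
- For Local, the total defect is at most $19e^{-J}K_*\le L/8$. Here $J\lesssim1+\Lambda$ and $v\asymp u\asymp1/\log(1/q)$, so the rate $2C_2vJ^2$ is $\lesssim\Phi(q,L)$.

The measures $A_j$ are independent. Applying (3) to one coordinate at a time, conditionally on the others, gives
$$\mathbb E\Big[\big(\textstyle\bigotimes_jA_j\big)(f)^2\Big]\le\big(\bigotimes_j\nu_{d_j}\big)(f^2)$$
for every bounded $f$ on $\mathbb N^K$. Let $\varepsilon=(\bigotimes_j\nu_{d_j})\{h\ne a^*\}$. Lemma 3.3 gives $\varepsilon\le3\delta^{1/4}e^{L/8}=3\delta^{1/8}$. Since $\sum_a\hat\pi_a=1$,
$$\mathbb E(1-\hat\pi_{a^*})^2\le\varepsilon,\qquad\sum_{a\ne a^*}\mathbb E\,\hat\pi_a^2\le\varepsilon.$$
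An error requires either $\hat\pi_{a^*}\le1/2$ or $\hat\pi_a\ge1/2$ for some $a\ne a^*$. By Markov's inequality, this has probability at most $8\varepsilon$. ∎

Our main result follows.

**Theorem 3.6.** *There are universal constants $c,C>0$ such that, for all $N\ge3$, $K\ge2$, $\delta\in(0,1/4]$ and integers $t\ge2\log(1/\delta)$, the quantity $G$ in (1) satisfies*
$$c\,G\le G^*(N,K,t,\delta)\le C\,G.$$

The lower bound combines Lemmas 3.1 and 3.2. The upper bound is derived from Theorem 3.5 in Appendix C.

## 4. Consequences

**Corollary 4.1.** *Under the assumptions of Theorem 3.6:*

*(a) Every task satisfies $T_{\rm NI}(\delta)\lesssim L+T_{\rm IB}(\delta)^2/L$.*

*(b) Let $K'=\min\{K,N\}$ and $L\le N/3$. Then*
$$\max_{2L\le t\le N}G^*/t\asymp1+(K'/L)^{1/4}.$$

*(c) If $\min\{K,R\}\le L$, then a two-community mode estimation task attains $G^*$ up to a universal constant. If $L\ge N$, then $G^*\asymp\min\{t^2/L,\,N^2L\}$.*

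*Proof.* Let $\tau=t/N$. We use $q\le\tau$, $\Lambda\le\omega$ and $\log(1/q)\ge1-q$.

(a) It suffices to show $G\lesssim t^2/L$. Suppose $R\ge L$. Then $Nu\le2t\le t^2/L$ for $\tau\le1$, and $Nu\le N^2/L\le t^2/L$ for $\tau>1$. Also $N\Lambda\le t^2/\sqrt{NL}\le t^2/L$ and $N\Lambda^2/\log(1/q)\le N^2q^4/L\le t^2/L$. If $R<L$, use $\log(eL/R)\le1+\tau+\log(\tau/2)\le3\tau/2$.

(b) Here $R\ge L$, $q\asymp u\asymp\tau$, $K_*\asymp K'$ and $\log(1/q)\gtrsim1$. The upper bound follows from $\Lambda+\Lambda^2\lesssim\sqrt\omega$. If $K'\ge16L$, it is attained at $t=\lceil N(L/K')^{1/4}\rceil$, where $\omega\asymp1$. Otherwise use $G\ge t$.

(c) If $R\ge L$ and $K_*\le L$, then $\Lambda\le q^2$ and $\Phi\le3u$. So Lemma 3.1 matches $G$ in both cases of (1). If $L\ge N$, then $\log(eL/R)\asymp\tau$, which gives the formula. ∎

Theorem 3.6 also applies in three neighbouring settings.

- *Stopping rules.* Suppose an identity-based algorithm has error $\delta\le1/8$ and expected stopping time at most $t$ on $\mathcal D$. Stopped at time $8t$, it has error at most $1/4$. So for fixed $K$ and $\delta$, and $t=O(N)$, some identityless algorithm achieves error $\delta$ with $O(t)$ samples. In this worst-case sense, the loss of large gains at large $N$ observed in [1] is unavoidable, for every algorithm and every task.

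- *Estimation.* Suppose $t$ identity-based samples estimate a real functional within $\epsilon$, with error probability $\delta$. Then $O(G)$ identityless samples estimate it within $5\epsilon$. To see this, take the three grids $9\epsilon\mathbb Z+3i\epsilon$, $i=0,1,2$. For each, consider the task of naming the cell that contains the value, given that the value is more than $\epsilon$ from the grid. At least two of these promises hold. Solve each task with error $\delta/2$ and return the median of the cell midpoints.

- *Sampling without replacement.* For $\delta\le1/8$ and $2L\le t\le N/8$, the exchange rate of $t$ samples drawn without replacement is also of order $G$. Such samples can simulate $t$ identity-based samples. Conversely, $8t$ identity-based samples contain $t$ distinct individuals except with probability $e^{-2t}\le\delta$, and replacing $(t,\delta)$ by $(8t,2\delta)$ changes $G$ by a bounded factor.

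Uniqueness of the correct answer cannot be dropped.

**Lemma 4.2.** *Fix $\alpha\in(0,1/2)$. For infinitely many $N$ there is a set of instances with the following property. With error at most $1/4$, some community of size two can be named from $O_\alpha(\sqrt N)$ identity-based samples, but not from $N^{1-\alpha}$ identityless samples.*

*Proof.* Let $k=\lceil2/\alpha\rceil$ and $B=2^{k+1}$. Take $N/(B+1)$ blocks of $B$ communities. In each block one community has size two and the others have size one. A $q$-sample shows both members of some community with probability at least $1-e^{-q^2N/(B+1)}$. Hence $O(\sqrt{NB})$ identity-based samples suffice.

Now choose the large communities uniformly and independently, and draw $n\le N^{1-\alpha}$ identityless samples. All counts $N_j$ are below $k$, except with probability at most $N(2n/N)^k=o(1)$. Within a block, the posterior probability that community $j$ has size two is proportional to $2^{N_j}$, so it is at most $2^k/B=1/2$. Every algorithm therefore errs with probability at least $1/2-o(1)$. ∎

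Thus simulating $O_\alpha(\sqrt N)$ identity-based samples to small total variation error can take more than $N^{1-\alpha}$ identityless samples. By Theorem 3.6, $O_\alpha(\sqrt N)$ identityless samples nevertheless answer every uniquely answerable question that those samples can.

## 5. Concluding remarks

Two effects account for the worst-case value of identity information. One is exhaustion of the population, which mode estimation already exploits fully. The other is the ability to certify that a small community has at least a given number of members. Signed emulation shows that no task gains more than these effects allow.

Our bounds concern sample complexity. We have not optimized the constants, and SE need not be computationally efficient. We leave open the exchange rate for tasks with several valid answers, and its sharp dependence on $\delta$ for expected stopping times.

## Appendix A. Lower bounds

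Here $q=1-e^{-t/N}$. We use two facts.

First, *a task solvable with error $e^{-2L}$ from a $q$-sample has $T_{\rm IB}(\delta)\le t$.* For any prior on $\mathcal D$, the Bayes error is nonincreasing in the number of samples. Since $\mathbb P({\rm Poi}(t)\le t)\ge1/2$, the Bayes error with $t$ samples is at most $2e^{-2L}\le\delta$. The minimax theorem for finite games gives the claim.

Second, if a test separates two laws with both errors at most $\delta$, their relative entropy in either direction is at least $\log(1/(2.4\delta))$ [19]. For $\delta\le1/4$, this is at least $L/3$.

**Proof of Lemma 3.1.** Consider first the instances $(N,0)$ and $(\lceil N/2\rceil-1,\lfloor N/2\rfloor+1)$. Answering "community 2" exactly when it is seen has error at most $2^{-t}\le\delta$. In the second instance, $n$ samples all come from community 1 with probability at least $4^{-n}$. So an identityless algorithm needs $4^{-n}\le2\delta$, and this task has $T_{\rm NI}(\delta)\gtrsim L$.

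Next put $\Delta_0=5\sqrt{NL/u}$ if $R\ge L$, and $\Delta_0=8\Delta$ otherwise. In both cases $\Delta_0\ge1$, and the claimed bound has order $N^2L/\Delta_0^2$. Let $\Delta_1\le3\Delta_0$ be the least integer that is at least $\Delta_0$ and has the parity of $N$. If $\Delta_1>N/2$, the first task proves the claim.

Otherwise take the instance $\big(\frac{N+\Delta_1}2,\frac{N-\Delta_1}2\big)$ and its reversal. Their relative entropy per identityless sample is at most $4\Delta_1^2/N^2$, so $T_{\rm NI}(\delta)\gtrsim N^2L/\Delta_0^2$. It remains to show that a $q$-sample $(S_1,S_2)$ from the first of these instances has $\mathbb P(S_1\le S_2)\le e^{-2L}$.

*Case $R\ge L$.* We have $L\le N(1-q)$. We also have $L\le Nq$, because $Nq\ge t/2$ for $t\le N$, and $q>1-q$ for $t>N$. Hence $L\le2V$, where $V=Nq(1-q)$ is the variance of $S_1-S_2$. The mean of $S_1-S_2$ is at least $q\Delta_0=5\sqrt{VL}$. By Bernstein's inequality,
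$$\mathbb P(S_1\le S_2)\le\exp\Big(-\frac{25VL}{2(V+5\sqrt{VL}/3)}\Big)\le e^{-2L}.$$

*Case $R<L$.* Let $\kappa=\log(eL/R)\ge1$. The event $S_1\le S_2$ requires at least $\Delta_0$ unseen individuals, so its probability is at most $(eR/\Delta_0)^{\Delta_0}$. Since $\Delta_0\ge8L/\kappa$, we have $\Delta_0/(eR)\ge8e^{\kappa-2}/\kappa\ge e^{\kappa/2}$. The probability is therefore at most $e^{-4L}$. ∎

**Proof of Lemma 3.2.** For an integer $m\ge1$, put
$$P=\min\{\lfloor(K-1)/2\rfloor,\lfloor N/(2m)\rfloor\},\qquad\omega_m=q^{m+1}\sqrt{P/L}.$$
We first show that
$$\omega_m^2\ge3q^{m+1}\quad\Longrightarrow\quad G^*\gtrsim Nm\log(1+\omega_m).\tag{4}$$
Let $r=\lceil2Lq^{-(m+1)}\rceil$. The hypothesis gives $r\le3Lq^{-(m+1)}\le P$.

The null instance has $P$ pairs of communities with sizes $(m,m)$. All remaining individuals belong to one further community. Fix $r$ disjoint blocks of $B=\lfloor P/r\rfloor\ge P/(2r)$ pairs. An alternative instance changes one pair in each block to $(m+1,m-1)$ or $(m-1,m+1)$. The task is to separate the null from the alternatives.

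Given a $q$-sample, reject the null if a paired community shows $m+1$ members. This errs with probability at most $(1-q^{m+1})^r\le e^{-2L}$, so $T_{\rm IB}(\delta)\le t$.

Now take $n$ identityless samples. Let $\mathbf p^0$ be the null proportions, and let $\mathbf p,\mathbf p'$ be those of two independent uniformly random alternatives. The $\chi^2$ divergence of the mixture of alternatives from the null satisfies
$$1+\chi^2=\mathbb E\Big(\sum_{j:\,p_j^0>0}\frac{p_jp'_j}{p^0_j}\Big)^n=\mathbb E\Big(1+\frac2{Nm}\sum_{l=1}^rZ_l\Big)^n.$$
Here the $Z_l$ are independent, equal to $+1$ or $-1$ with probability $1/(2B)$ each, and zero otherwise. With $x=2n/(Nm)$, this gives $\log(1+\chi^2)\le(r/B)(\cosh x-1)$.

Relative entropy is at most $\log(1+\chi^2)$. Error $\delta$ therefore requires
$$(e^x-1)^2\ge2(\cosh x-1)\ge\frac{LP}{3r^2}\ge\frac{\omega_m^2}{27},$$
which proves (4).

*The term $\Lambda$.* If $\omega\le4q$, then $\Lambda\le4u$ and Lemma 3.1 applies. Otherwise $K_*>16$. For $m=1$ we then have $P\ge K_*/4$ and $\omega_1\ge\omega/2\ge2q$, so (4) gives $G^*\gtrsim N\Lambda$.

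*The term $\Lambda^2/\ell$, where $\ell=\log(1/q)\ge1-q$.* Suppose $\Lambda<4\max\{1,\ell\}$. Then $\Lambda^2/\ell\le4\Lambda$ if $\ell\ge1$, and $\Lambda^2/\ell\le16eu$ if $\ell<1$. Both cases are already covered.

Otherwise take $m=\lfloor\Lambda/(4\ell)\rfloor\ge\Lambda/(8\ell)$. Then $q^m\ge e^{-\Lambda/4}$ and $N/(2m)\ge2K_*/\Lambda$. Since $K_*\ge\omega^2\ge\Lambda\ge4$, we get $P\ge K_*/\Lambda$. Hence
$$\omega_m\ge e^{-\Lambda/4}(e^\Lambda-1)/\sqrt\Lambda\ge e^{\Lambda/2}.$$
Now (4) gives $G^*\gtrsim N\Lambda^2/\ell$. ∎

## Appendix B. The robust rule and the emulators

Write $H(m,d)=(m-d)^2/\max\{m,d\}$, with $H(0,0)=0$. Write $V_m(f)$ for the variance of $f$ under $\mu_m$.

We use the Poisson tail bounds
$$\mathbb P({\rm Poi}(a)\ge a+x)\le e^{-x^2/(2(a+x))},\qquad\mathbb P({\rm Poi}(a)\le a-x)\le e^{-x^2/(2a)}.$$
For a pilot of rate $\lambda$ and an integer $m\ge0$, they give
$$\mathbb P(\hat d\ge m)\le e^{-\lambda H(m,d)/8}\ \ (m>d),\qquad\mathbb P(\hat d\le m)\le e^{-\lambda H(m,d)/8}\ \ (m<d).\tag{5}$$

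**Lemma B.1.** *The following hold for every $q\in(0,1)$ with odds $u$, every $x>0$, and $s\le m$.*

*(a) $|\sigma_{m,k}(f)|\le(uk/m)^{k/2}V_m(f)^{1/2}$ for $1\le k\le m$.*

*(b) $\|d\mu_s/d\mu_m\|^2_{L^2(\mu_m)}\le\psi_u(m,s)$.*

*(c) $\psi_x(m,s)$ is nondecreasing in $m$, and $1=\psi_x(s,s)\le\psi_x(m,s)\le e^{xH(m,s)}$.*

*(d) If $X\sim\mu_s$ and $X'-X\sim\mu_{m-s}$ are independent, then $\mathbb E\,\psi_x(X',X)\le\psi_x(m,s)$.*

*Proof.* Let $\xi_1,\dots,\xi_m$ be independent Bernoulli$(q)$ variables. The products $\prod_{i\in I}\frac{\xi_i-q}{\sqrt{q(1-q)}}$ form an orthonormal basis. Testing on $f(n)=z^n$ shows that the coefficient of $f(\sum_i\xi_i)$ at a set of size $k$ is $u^{-k/2}\sigma_{m,k}(f)$. Therefore
$$\mu_m(f^2)=\sum_{k=0}^m\binom mku^{-k}\sigma_{m,k}(f)^2.\tag{6}$$
The term $k=0$ is $\mu_m(f)^2$, and $\binom mk\ge(m/k)^k$. This proves (a).

Let $y=q(z-1)/b(z)$. Then $1-y=1/b$, and $\sigma_{m,k}$ has generating function $b^my^k$. Expanding $b^s=b^m(1-y)^{m-s}$ gives
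$$\mu_s=\sum_{k=0}^{m-s}(-1)^k\binom{m-s}k\sigma_{m,k}.\tag{7}$$
Cauchy–Schwarz and (6) give $\mu_s(f)^2\le\psi_u(m,s)\,\mu_m(f^2)$ for all $f$, which is (b).

The ratio $\binom{m-s}k/\binom mk=\prod_{i<k}(1-s/(m-i))$ is nondecreasing in $m$ and is at most $(1-s/m)^k$. This gives monotonicity, and also $\psi_x(m,s)\le(1+x(m-s)/m)^{m-s}$ for $m\ge1$. Part (c) follows.

For (d), bound one factor $\binom{X'-X}k$ by $\binom{m-s}k$. Given $X'\ge k$, the variable $X'-X$ is hypergeometric, so $\binom{X'-X}k/\binom{X'}k$ has conditional mean $\binom{m-s}k/\binom mk$. Sum over $k$. ∎

**Lemma B.2.** *(a) $\|\mu_m\|_d\le e^{vH(m,d)/2}$ for all $m$.*

*(b) $\|\mathbf 1_B\mu_m\|_d\le\mu_m(B)^{1/2}e^{vH(m,d)/2}$ for $m\ge d$ and $B\subseteq\mathbb N$.*

*(c) If $q\le1/2$, then $\|\nu\|_d\le2^d\sum_s2^s\nu(s)$.*

*Proof.* For (b), take $(X,X')$ from Lemma B.1(d) with $s=d$, and let $\gamma$ be its law restricted to $\{X'\in B\}$. The first marginal has density $\mathbb P(X'\in B\mid X)$, whose squared norm is at most $\mu_m(B)$. The integral of $\psi_v^{1/2}$ is bounded by Cauchy–Schwarz and Lemma B.1(c, d).

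This also proves (a) for $m\ge d$. For $m<d$, place $\mu_m$ on the diagonal and use Lemma B.1(b, c) with $u\le v$.

For (c), take $\gamma=\delta_0\otimes\nu$. The density has norm $\nu(\mathbb N)(1-q)^{-d/2}$, and $\psi_v(s,0)^{1/2}=(1+v)^{s/2}\le2^s$. ∎

**Proof of Lemma 3.3.** Apply Lemma B.1(b) to the thinning, whose odds are $v$. By Cauchy–Schwarz,
$$g_a(\mathbf s)^2\le g_a(\mathbf s')\,\Psi(\mathbf s',\mathbf s)\qquad\text{whenever }\mathbf s\le\mathbf s'.$$
Suppose $\mathbf s'$ is certified for two answers $a\ne a'$, with witnesses $\mathbf s^a$ and $\mathbf s^{a'}$. Let $\mathbf r$ be their coordinatewise minimum. Lemma B.1(c), applied in each coordinate, gives $\Psi(\mathbf s^a,\mathbf r)\le\Psi(\mathbf s',\mathbf s^{a'})$. Hence $g_a(\mathbf r)<1/2$, and likewise $g_{a'}(\mathbf r)<1/2$. This contradicts $g_a+g_{a'}\ge1$. So a certified answer is unique.

Let $a=a^*(\mathbf d)$. Choose $c_j>\|\nu_j\|_{d_j}$ with corresponding measures $\gamma_j$, and let $\Gamma=\bigotimes_j\gamma_j$. For $\mathbf s\le\mathbf s'$, the event $h(\mathbf s')\ne a$ implies
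$$g_a(\mathbf s)>\delta^{1/2}\qquad\text{or}\qquad\Psi(\mathbf s',\mathbf s)^{1/2}\ge\tfrac12\delta^{-1/4}.$$
Under a $q$-sample, $g_a$ has mean at most $\delta$, so the first event has probability at most $\delta^{1/2}$. By Cauchy–Schwarz its $\Gamma$-measure is at most $\delta^{1/4}\prod_jc_j$. By Markov's inequality the second event has $\Gamma$-measure at most $2\delta^{1/4}\prod_jc_j$. Let $c_j\downarrow\|\nu_j\|_{d_j}$. ∎

**Lemma B.3.** *Let $Y\sim{\rm Poi}(\lambda d)$. Then $\mathbb E\,c_{m,k}(Y)$ is the coefficient of $y^k$ in $(1-y)^{m-d}$, and for $k\ge1$,*
$$\|c_{m,k}(Y)\|_2\le\Big[2e\Big(1+\frac{|m-d|}k+\sqrt{\frac d{k\lambda}}\Big)\Big]^k.$$

*Proof.* Put $\zeta=\log(1-y)$. The left side of (2) has mean $e^{(m-d)\zeta}$ and $L^2$ norm
$$\exp\big((m-d)\operatorname{Re}\zeta+d|\zeta|^2/(2\lambda)\big).$$
On the circle $|y|=r\le1/2$ we have $|\zeta|\le2r$. Cauchy's formula gives the first claim, and with Minkowski's inequality it gives
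$$\|c_{m,k}(Y)\|_2\le r^{-k}\exp(2r|m-d|+2r^2d/\lambda).$$
Choose $1/(2r)=1+|m-d|/k+\sqrt{d/(k\lambda)}$. The exponent is then at most $k$. ∎

**Proof of Lemma 3.4.** If $d=0$, all counts vanish and every emulator returns $\mu_0$. Assume $d\ge1$.

*(a) The basic emulator.* Substitute $y=q(z-1)/b(z)$ into (2) with $m=d$, and multiply by $b^d$. This gives
$$A=\mu_d+\sum_{k\ge1}c_{d,k}(Y)\,\sigma_{d,k}.$$
The weighted norm $\sum_s2^s|\sigma(s)|$ is submultiplicative under convolution. It equals $3q$ for $q(z-1)$ and $(1-3q)^{-1}$ for $1/b$. So it is at most $(6q)^k$ for $\sigma_{d,k}$ when $k>d$, and the series converges in total variation.

For $k\le d$, Lemmas B.1(a) and B.3 give
$$\|c_{d,k}(Y)\|_2\,|\sigma_{d,k}(f)|\le\big(4e\sqrt{u/\lambda}\big)^kV_d(f)^{1/2}.$$
Since $u/\lambda\le2/C_0$, these terms sum to at most $V_d(f)^{1/2}/4$.

For $k>d$ we have $\|c_{d,k}(Y)\|_2\le(4e/\sqrt\lambda)^k$. Put $\theta=24eq/\sqrt\lambda$, so that $4\theta^2\le C_0q^2/\lambda\le q$. The positive measure $\rho=\sum_{k>d}\|c_{d,k}(Y)\|_2\,|\sigma_{d,k}|$ satisfies $\sum_s2^s\rho(s)\le2\theta^{d+1}$.

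The series for $A(f)$ therefore converges in $L^2$. Its terms with $k\ge1$ have mean zero by Lemma B.3, and its standard deviation is at most $V_d(f)^{1/2}/4+\rho(|f|)$. With $\rho_d=2\rho(\mathbb N)\rho$, we obtain
$$\mathbb EA(f)=\mu_d(f),\qquad\operatorname{Var}A(f)\le\tfrac18V_d(f)+\rho_d(f^2).\tag{8}$$
By Lemma B.2(c),
$$\|\rho_d\|_d\le8\cdot2^d\theta^{2d+2}\le(4\theta^2)^{d+1}\le(C_0q^2/\lambda)^2q^{d-1}.$$
Thus (3) holds with $\nu_d=\mu_d+\rho_d$.

*(b) The rounded emulator.* Let $V=\operatorname{Var}A_0(f)$. The variable $(1+i\theta/(40D))^{Y_l}$ has mean $e^{id\theta}$ and variance $e^{d\theta^2/(40D)}-1$. So, given $\hat d=m\le D$, each factor of $\chi$ has mean $\mathbf 1\{m\ne d\}$ and variance at most $e^{d/(4D)}-1$. It follows that $A(f)$ has conditional mean $\mu_d(f)$ for every value of the pilot. We bound its conditional variance in three cases.

- If $\hat d=d\le D$, it is at most $(e^{1/4}-1)^rV\le e^{-r}V$.

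- If $\hat d>D$, it equals $V$. When $d\le D$, this case has probability at most $e^{-2r}$ by (5).

- Suppose $\hat d=m\le D$ and $g=|m-d|\ge1$. The estimator $A_0(f)$ is unbiased at both $m$ and $d$, and $\chi^2({\rm Poi}(m)\,\|\,{\rm Poi}(d))=e^{g^2/d}-1$. Cauchy–Schwarz gives $(\mu_m(f)-\mu_d(f))^2\le V(e^{g^2/d}-1)$. So the conditional variance is at most $e^{rd/(4D)}e^{g^2/d}V$.

In the third case put $x=DH(m,d)$. Since $\max\{m,d\}\le\min\{2Dg,Dd\}$, we have $d/(4D)\le g/2\le x$ and $g^2/d\le x$. By (5), $\mathbb P(\hat d=m)\le e^{-4rx}$. This value of $m$ thus contributes at most $e^{-2rx}V\le e^{-rg}V$. All such values together contribute at most $4e^{-r}V$.

Hence $\operatorname{Var}A(f)\le6e^{-r}V$ for $d\le D$, and $\operatorname{Var}A(f)\le6V$ for $d>D$. By (8) with $\lambda=1$, we may take $\nu_d=\mu_d+6e^{-r}\rho_d$ in the first case and $\nu_d=\mu_d+6\rho_d$ in the second. The bound on $\|\rho_d\|_d$ gives (b).

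*(c) The local emulator.* Condition on $\hat d$. We construct a measure satisfying (3) for each value of $\hat d$, and then average these measures. Note that $2W\le m$ and
$$(2W)^2\le\frac{4m}{C_1vJ}.\tag{9}$$
Lemmas B.1(a) and B.3 give
$$\|A(f)-\mu_m(f)\|_2\le V_m(f)^{1/2}\sum_{k=1}^{2W}\beta_k^k,\qquad\beta_k=2e\left(\sqrt{\frac{vk}m}+|m-d|\sqrt{\frac v{km}}+\sqrt{\frac{vd}{\lambda m}}\right).\tag{10}$$

*Accurate pilot: $|\hat d-d|\le W$.* If $W=0$, then $A=\mu_d$ and the cost is at most one. Suppose $W\ge1$. Then $d\ge\hat d/2\ge v$. Put $w=m-d\in[0,2W]$. Lemma B.3 and (7) give $\mathbb EA=\mu_d$. By (9), $\beta_k\le2e(0.02+0.02+0.001)<1/4$, so $\operatorname{Var}A(f)\le V_m(f)/9$.

Let $B=\{s:\mu_m(s)>2\mu_d(s)\}$. We claim that $\mu_m(B)\le e^{-2J}$. This is trivial for $w=0$. For $w\ge1$, put $M=m(1-q)$, so that $w^2\le4M/(C_1J)$. Whenever $m-s\ge M(1-1/(4w))$,
$$\frac{\mu_d(s)}{\mu_m(s)}=\prod_{i<w}\frac{m-s-i}{(1-q)(m-i)}\ge\Big(1-\frac1{2w}\Big)^w\ge\frac12.$$
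The Chernoff bound for ${\rm Bin}(m,1-q)$ now gives $\mu_m(B)\le e^{-M/(32w^2)}\le e^{-2J}$.

Splitting $\mu_m\big((f-\mu_d(f))^2\big)$ over $B$ and its complement yields
$$V_m(f)\le2V_d(f)+2\mu_m(\mathbf 1_Bf^2)+2\mu_m(B)\,\mu_d(f^2).$$
So (3) holds conditionally with the measure $(1+e^{-2J})\mu_d+\mathbf 1_B\mu_m$. Since $vH(m,d)\le1$, Lemma B.2(b) bounds its cost by $1+3e^{-J}$. Every accurate pilot therefore gives cost at most $1+3e^{-J}\min\{1,d/v\}$.

*Inaccurate pilot: $g=|\hat d-d|\ge W+1$.* Put $x=vH(\hat d,d)$. For $1\le k\le2W$ we have $k\le\min\{m,2g\}$, $|m-d|\le2g$ and $d\le m+g$. Hence $\beta_k\le\frac14+Cg\sqrt{v/(km)}$ for a universal $C$, and
$$\beta_k^k\le4^{-k}\exp\big(4Cg\sqrt{vk/m}\big).$$
If $d\le2m$, then $g\sqrt{vk/m}\le\sqrt{2xk}$. If $d>2m$, then $g\ge d/2$ and $g\sqrt{vk/m}\le gv\le2x$. In either case, the AM–GM inequality gives $\beta_k^k\le2^{-k}e^{C'x}$ for a universal $C'$.

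By (10), $\mathbb EA(f)^2\le4e^{2C'x}\mu_m(f^2)$. By Lemma B.2(a), $\|\mu_m\|_d\le e^{2x}$. The conditional cost is thus at most $4e^{C_3x}$, where $C_3=2C'+2$ does not depend on $C_2$.

We next show that an inaccurate pilot has
$$x\ge x_0:=\max\Big\{\frac1{2C_1J},\frac v{2d}\Big\}.$$
If $d\le2\hat d$, the first bound follows from $g^2>\hat d/(C_1vJ)$. If $d>2\hat d$, then $x\ge vg/2\ge1/2$. The second bound follows from $H(\hat d,d)\ge g^2/(d+g)\ge1/(2d)$.

The function $H(\cdot,d)$ is monotone on each side of $d$. So (5) gives $\mathbb P(x\ge s)\le2e^{-as}$ for $s>0$, where $a=C_2J^2/8$. Fix $C_2=\max\{10^6,16C_3\}$. Then $a/2\ge C_3$ and $ax_0/2\ge J\max\{1,v/d\}$. Inaccurate pilots therefore contribute at most
$$4\,\mathbb E\big[e^{ax/2};\,x\ge x_0\big]\le16e^{-ax_0/2}\le16e^{-J}\min\{1,d/v\}.$$
Adding the two contributions, by subadditivity of the cost, proves (c). ∎

## Appendix C. Proof of the upper bound in Theorem 3.6

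We use two elementary observations.

- Changing the odds or $L$ by a bounded factor changes $\Phi$ by a bounded factor. This holds because $q$, $1-q$ and $\log(1/q)=\log(1+1/u)$ each change by a bounded factor.
- An identityless algorithm with $n$ samples and error $e^{-L'}\le1/3$ yields one with $O(n(1+L/L'))$ samples and error $e^{-L}$, by a plurality vote over independent runs.

**Step 1: Conversion from a $q$-sample.** We show that if a task is solvable with error $\delta\le1/3$ from a $q$-sample, for any $q\in(0,1)$, then
$$T_{\rm NI}(\delta)\lesssim N\Phi(q,L)+L.\tag{11}$$

We may assume $\delta\le\delta_0:=25^{-16}$. Otherwise take a sample with odds $u'=9u/\delta_0$. Output the answer that the given rule is most likely to produce when this sample is thinned to odds $u$.

To analyse this rule, use the orthonormal bases from the proof of Lemma B.1, with one coordinate per individual. Conditional expectation given the larger sample maps a basis function of degree $k$ to $(u/u')^{k/2}$ times the corresponding basis function for odds $u'$. The conditional probability of a correct answer therefore has mean at least $2/3$ and variance at most $u/(4u')$. By Chebyshev's inequality, the new error is at most $9u/u'=\delta_0$.

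Now run SE with twice the odds of the given rule. If its mean sample size is $n$, abort when more than $e^2n+L$ samples are requested. This adds at most $\delta$ to the error. By Theorem 3.5, the total error is at most $25\delta^{1/8}\le\delta^{1/16}$. A bounded number of repetitions proves (11).

**Step 2: Poisson sample size.** Let $T_{\rm IB}(\delta)\le t$, with $\delta\le1/4$ and $t\ge2L$. Put $t'=t+6\sqrt{tL}\le6t$. Then $\mathbb P({\rm Poi}(t')<t)\le\delta^3$. By sufficiency, the task is solvable from a $q'$-sample, where $q'=1-e^{-t'/N}$, with error at most
$$\delta+\delta^3\le e^{-4L/5}\le1/3.$$
Write $\tau=t/N$ and $\tau'=t'/N=\tau+6\sqrt{\tau L/N}$.

**Step 3: The case $R\ge L$.** Here $\tau'-\tau\le6\sqrt{\tau e^{-\tau}}\le4$ and $\tau'\le6\tau$. So the odds $e^{\tau'}-1$ and $e^\tau-1$ are within a bounded factor of each other. By (11) and repetition, $T_{\rm NI}(\delta)\lesssim G+L$. Finally, $G\ge Nu\ge t\ge2L$.

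**Step 4: The case $R<L$.** We trade confidence for a smaller sample, convert, and then restore the confidence. Put
$$p'=1-q',\qquad\kappa=\log(eL/R)=1+\tau+\log(L/N),\qquad\kappa'=\log\frac{eL}{Np'}=\kappa+6\sqrt{\tau L/N}.$$
Let $x=L/N\le\tau/2$. If $x\ge1$, then $\tau x\le\tau^2\le\kappa^2$. If $x<1$, then $\tau x=(\kappa-1)x+x\log(1/x)\le\kappa^2$. Hence $\kappa\le\kappa'\le7\kappa$.

Set $\Delta'=L/(3\kappa')$. Then $\Delta'\le N$, since $\kappa\ge1$ always and $\kappa\ge\tau\ge2L/N$ when $L\ge N$.

Suppose first that $\Delta'<3$, so that $G\asymp N^2L$. By (5), pilots of rate $\lambda=200N$ recover all the $d_j$ except with probability
$$\sum_{j:\,d_j\ge1}2e^{-\lambda/(16d_j)}\le32N/\lambda<1/6.$$
Truncation and repetition give $T_{\rm NI}(\delta)\lesssim N^2L$.

Now suppose $\Delta'\ge3$, so that $\Delta'\asymp\Delta$. Let $p=\max\{p',\Delta'/(e^2N)\}$. Apply the rule from Step 2, unchanged, to a $(1-p)$-sample.

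If $p>p'$, at least $\Delta'$ individuals are unseen with probability at most $(eNp/\Delta')^{\Delta'}=e^{-\Delta'}$. Every smaller unseen set has its probability multiplied by at most $(p/p')^{\Delta'}\le e^{\kappa'\Delta'}=e^{L/3}$. The error is therefore at most
$$e^{-\Delta'}+e^{L/3-4L/5}\le2e^{-\Delta'}\le e^{-\Delta'/2}\le1/3.$$
The same bound holds if $p=p'$.

We have $Np/\Delta'\le\max\{3\kappa'e^{1-\kappa'},e^{-2}\}\le3$. So $\Lambda\lesssim1$ for the parameters $(1-p,\Delta'/2)$, and
$$\Phi(1-p,\Delta'/2)\lesssim1/p\lesssim N/\Delta'.$$
By (11), $O(N^2/\Delta')$ identityless samples achieve error $e^{-\Delta'/2}$. A vote over $O(L/\Delta')$ runs achieves error $\delta$ with $O(N^2L/\Delta'^2)=O(G)$ samples. ∎
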